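# EXACT LOW-RANK RECOVERY FROM COMPRESSIVE MEASUREMENTS IS AS HARD AS MATRIX MULTIPLICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Affine rank minimization asks for an $m\times n$ matrix of rank $r$ given $M$ measurements. Structurally random matrices produce the measurements in $O(mn\log mn)$ operations, and it is natural to hope that some operator permits recovery at the same cost. This paper shows that the cost of recovery is that of multiplying an $m\times r$ matrix by an $r\times n$ matrix.

In exact real arithmetic the lower bound is unconditional. For every operator with $M\le(1-\epsilon)mn$, an algorithm that outputs the entries of a positive-measure set of rank-$r$ matrices needs at least $\epsilon^2/36$ times the asymptotic rank of that product. The bound also holds for a single step of a deterministic stationary iteration whose fixed points locally determine the matrix, and for a single evaluation of any regularizer that recovers it. For linear measurements, factored output and $2r\le m\le n$, the relevant product is $m\times r$ by $r\times r$.

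For finite precision we give a reduction, for square matrices of rank $n^a$ and $rn^{1+o(1)}\le n^2/2$ measurements. Consider a decoder that outputs all entries and, on random inputs, amplifies inverse-polynomially small noise by $n^{o(1)}$. If it beats the exponent of the product, then integer matrices can be multiplied polynomially faster than by any bilinear algorithm. Structurally random matrices attain this exponent.

***Index Terms***— Rank minimization, compressed sensing, structurally random matrices, matrix multiplication, border rank, lower bounds

## 1. INTRODUCTION

Let $\mathcal M_r$ be the manifold of real $m\times n$ matrices of rank $r$. Low-rank recovery is the problem of finding $X\in\mathcal M_r$ from

$$b=\mathcal A(X)\in\mathbb R^M. \tag{1}$$

The standard method minimizes the nuclear norm subject to (1) [1]. It is exact when the linear map $\mathcal A$ has the restricted isometry property (RIP) [2].

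Do, Chen, Nguyen, Gan and Tran [3] set out to make this method fast. They take $\mathcal A$ to be a structurally random matrix (SRM), which consists of random signs, a fast orthogonal transform and random subsampling. They obtain the RIP from $O(r(m+n)\log^3mn)$ measurements; a complete proof with another power of the logarithm is in [4]. They report a complexity of $O(mn\log mn)$. That count covers the transform, but each of their steps also needs a singular value decomposition.

Later methods, including iterative thresholding [5, 6], algebraic decoding [7] and two-sided sketches [8], all keep some dense linear algebra. Can a better operator, regularizer or iteration remove it? The decoder is not given two factors to multiply. It may be given 99% of the entries of $X$, or measurements designed to do its work in advance.

The closest lower bounds we know concern problems in which the whole matrix is the input. Bürgisser, Karpinski and Lickteig [9] show that several such problems are as hard as square matrix multiplication. Andrews [10] shows that a nonzero polynomial vanishing on $\mathcal M_r$ is as hard as a square product of size about $r/4$. Musco et al. [11] give conditional bounds for spectral sums. A bound of order $r^\omega$, where $\omega$ is the exponent of square multiplication, is smaller than the size of $X$ unless $r$ is large.

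In this paper we determine the exponent of recovery. Take $m=n$ and $r=n^a$ with $0<a<1$, and let $\omega(a_1,a_2,a_3)$ be the exponent of the $n^{a_1}\times n^{a_2}$ by $n^{a_2}\times n^{a_3}$ product. Write $\omega_a=\omega(1,a,1)$.

- In exact arithmetic with $M\le(1-\epsilon)n^2$, computing the entries of $X$ has optimal exponent $\omega_a$. The lower bound holds for every operator, even if all linear operations are free (Theorem 3.1).
- In the same model, computing factors $X=UV^T$ from linear measurements has optimal exponent $\omega(1,a,a)$ (Theorem 3.2).
- For stable, high-accuracy decoders that output all entries from $rn^{1+o(1)}$ measurements, the optimal exponent in finite precision is again $\omega_a$, unless integer matrix multiplication itself beats $\omega_a$ (Theorems 2.1 and 4.1).

In exact arithmetic, the nearly linear cost $n^{2+o(1)}$ is therefore possible precisely when $a\le\alpha$, where $\alpha=\max\{a:\omega_a=2\}$. It is possible for all $a<1$ precisely when $\omega=2$. It is known that $\alpha>0.321$ [12], and a recent preprint reports $\alpha>0.465$ [13]. Our proofs use neither value.

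We borrow three ideas from algebraic complexity. Taylor expansion turns a computation into a bilinear algorithm [14], a perturbation removes degeneracy at the price of a limit [15], and border rank problems can be moved to Borel-fixed subspaces [16]. We apply them to arbitrary constrained minimization problems and to the curvature of $\mathcal M_r$. The finite-precision reduction is a separate argument.

## 2. ALGORITHM DESCRIPTION

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\sigma_i$ for singular values. Let $R(m,r,n)$ be the tensor rank over $\mathbb Q$ of the $m\times r$ by $r\times n$ product. Its *asymptotic rank* is

$$\mu(m,r,n)=\lim_{j\to\infty}R(m^j,r^j,n^j)^{1/j}=n^{\omega(\log_nm,\ \log_nr,\ 1)}.$$

A tensor has *border rank* at most $T$ if it is a limit of complex tensors of rank at most $T$. We use the following standard facts [17, 18].

- The quantity $\mu$ is symmetric and monotone, and it is at most the border rank of the product. Also $\mu(m,r,n)\le(m/p)\,\mu(p,r,n)$ for $p\le m$.
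- The function $\omega(\cdot,\cdot,\cdot)$ is continuous and convex, and $2\le\omega_a\le2+a$.
- $\omega(1,1,K)-K\to1$ as $K\to\infty$ [18].

In Sections 2 and 4, time is measured on a randomized word RAM with words of logarithmic length. An upper bound $n^{\beta+o(1)}$ means $O(n^{\beta+\gamma})$ for any fixed $\gamma>0$. Recursive bilinear algorithms attain the exponents above on numbers of polylogarithmic length.

The following form of randomized subspace iteration [19] is used both here and in Section 4.

**Proposition 2.1.** *Let $Y$ be an $n\times n$ matrix and $\tau$ a power of two, both in $O(\log n)$-bit fixed point. Suppose $\sigma_{k+1}(Y)\le\tau/2$, where $k=n^{\beta+o(1)}$ and $0<\beta\le1$. There is a random matrix $0\preceq\Pi\preceq I$ of rank at most $\ell$, where $k\le\ell=O(k)$, such that*

$$\|(I-\Pi)Y\|\le\sqrt2\,\tau$$

*with probability at least $1-\exp(-k)$. An approximation of $\Pi Y$ of rank at most $\ell$, with any inverse-polynomial accuracy, can be computed from $O(\log n)$ products of $Y$ or $Y^T$ with $n\times\ell$ matrices, and $n^{\omega_\beta+o(1)}$ further time. All numbers have polylogarithmic length.*

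*Proof.* Put $B=(YY^T/\tau^2)^{\lceil\log_2n\rceil}$ and $H=(I+B^2)^{-1/2}B$. Then $\|H\|\le1$ and $\|H\|_F^2\le k+1$.

Let $G$ be an $n\times\ell$ matrix of independent signs $\pm\ell^{-1/2}$, with $\ell$ a power of four. When $\ell/k$ exceeds an absolute constant, the stable-rank sketching theorem [20] gives $\|H(GG^T-I)H\|\le1/2$ with probability at least $1-\exp(-k)$. On this event, $S=BG$ satisfies

$$I+SS^T\succeq\tfrac12(I+B^2)\succeq YY^T/(2\tau^2).$$

Set $\Pi=S(I+S^TS)^{-1}S^T$. Since $I-\Pi=(I+SS^T)^{-1}$, we get $(I-\Pi)YY^T(I-\Pi)\preceq2\tau^2I$.

The matrices $S$ and $S^TY$ are computed exactly. The eigenvalues of $L=I+S^TS$ lie in $[1,\Lambda]$ with $\log\Lambda=O(\log^2n)$. In the expansion

$$L^{-1}=\Lambda^{-1}\prod_{j\ge0}\big(I+(I-L/\Lambda)^{2^j}\big),$$

it therefore suffices to keep $O(\log^2n)$ factors and polylogarithmically many bits. ∎

The decoder is iterative thresholding with an approximate projection, as in [5, 6]. Fix a constant $c$, and suppose that $\|X\|_F\le n^c$ and $\|b-\mathcal A(X)\|\le\nu$, where $n^{-c}\le\nu\le1$.

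**Step 1** Set $Z=0$ and $e=n^c$.

**Step 2** Set $u=e/16+2\nu$ and $Y=Z+\mathcal A^*(b-\mathcal A(Z))$, rounded to $O(\log n)$ bits. Apply Proposition 2.1 with $k=2r$ and $2u/\sqrt r\le\tau\le4u/\sqrt r$. Replace $Z$ by the approximation of $\Pi Y$, and $e$ by $8u$.

**Step 3** Return $Z$ once $e\le33\nu$. Until then, repeat Step 2.

**Theorem 2.1.** *Let $m=n$ and $r=n^{a+o(1)}$ with $0<a\le1$. Suppose that $\mathcal A$ and $\mathcal A^*$ can be applied to inverse-polynomial accuracy in time $n^{2+o(1)}$. Suppose also that*

$$\big|\|\mathcal A(W)\|^2-\|W\|_F^2\big|\le\|W\|_F^2/16$$

*whenever $\operatorname{rank}W\le c_0r$, for an absolute constant $c_0$. Then, for large $n$, the decoder runs in time $n^{\omega_a+o(1)}$ and achieves $\|Z-X\|_F\le33\nu$ with probability at least $1-1/n$.*

SRMs with $rn\log^{O(1)}n$ rows satisfy these assumptions with high probability [3, 4].

*Proof.* Assume inductively that $\operatorname{rank}Z\le\ell$ and $\|Z-X\|_F\le e$. Write $Y=X+\Delta$. Up to rounding,

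$$\Delta=(I-\mathcal A^*\mathcal A)(Z-X)+\mathcal A^*(b-\mathcal A(X)).$$

Take $c_0r\ge2\ell+r$. By polarization, $\langle W,\Delta\rangle\le u\|W\|_F$ whenever $\operatorname{rank}W\le\ell$. Hence $\sigma_{2r+1}(Y)\le\sigma_{r+1}(\Delta)\le u/\sqrt r$, and Proposition 2.1 applies.

Let $P$ project onto the row space of $X$. Then

$$\|\Pi Y-X\|_F\le\|\Pi\Delta\|_F+\|(I-\Pi)YP\|_F+\|\Delta P\|_F\le(2+4\sqrt2)u.$$

After rounding, the error is at most $8u=e/2+16\nu$. There are $O(\log n)$ iterations, and each fails with probability at most $\exp(-2r)$. ∎

## 3. THEORETICAL ANALYSIS

In this section $\mathcal A$ may be any semialgebraic map. This allows nonlinear side information, such as the value of $\|X\|_*$ used for the step size in [3].

A *program of size $T$* is a minimization problem with data $b$ and any finite number of real unknowns $z$. It consists of

- any number of affine equations in $(z,b)$;
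- $T$ constraints $\ell_i(z,b)\in S_i$, where $\ell_i$ is an affine map to $\mathbb R^3$ and $S_i\subseteq\mathbb R^3$ is any semialgebraic set;
- an affine objective $c(z,b)$ and an affine output $\Theta(z,b)$.

The output is *correct* if it equals $X$. In the *factored* version, the output is a pair $(U,V)\in\mathbb R^{m\times r}\times\mathbb R^{n\times r}$, and it is correct if $UV^T=X$. The program *recovers* $X$ if, for $b=\mathcal A(X)$, it has a local minimizer $z^*$ such that every feasible point near $z^*$ with the same objective value has a correct output. Nothing is charged for finding $z^*$.

Consider computations with real constants, $+,-,\times,/$, square roots and comparisons. A computation path with $T$ operations can be written as at most $T$ constraints, with one unknown for each intermediate value. Each of the following therefore gives a program of size at most $T$.

1. *An algorithm* that computes $X$ from $b$ in $T$ operations. Take $c=0$. If the algorithm is randomized, first fix its random choices by Fubini's theorem.
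2. *An iteration* $z\mapsto\Psi(z,b)$ for which one step and the output map together cost $T$ operations. We require a fixed point near which all fixed points have a correct output. Take $c=0$ and impose $z=\Psi(z,b)$. The speed of convergence plays no role.
3. *A regularizer* that costs $T$ operations to evaluate and has $X$ as a strict local minimizer subject to linear measurements (1). It need not be convex.

There are only countably many computation paths. So if one of these methods succeeds on a set of positive measure, a single path serves a set of positive measure. Restricting to that path shrinks the feasible set and keeps $z^*$.

The main results of the paper are the following.

**Theorem 3.1.** *Let $\mathcal A:\mathcal M_r\to\mathbb R^M$ be semialgebraic, with $M\le(1-\epsilon)mn$ and $\epsilon>0$. If a program of size $T$ recovers a subset of $\mathcal M_r$ of positive measure, then*

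$$T\ge\frac{\epsilon^2}{36}\,\mu(m,r,n).$$

**Theorem 3.2.** *Let $\mathcal A$ be linear, let $M$ be arbitrary, and let $2r\le m\le n$. If a program of size $T$ recovers a subset of $\mathcal M_r$ of positive measure in factored form, then*

$$T\ge\frac1{288}\,\mu(m,r,r).$$

Both exponents are attained. For linear $\mathcal A$, the equations $Z=UV^T$, $\mathcal A(Z)=b$ form a program of size $R(m,r,n)$. It recovers every $X$ that $\mathcal A$ determines among matrices of rank at most $r$. Thus Theorem 3.1 gives the exact exponent of program size for *every* linear operator with $M\le(1-\epsilon)mn$ that determines a set of positive measure.

For a direct algorithm, measure the first $r$ columns $X_{\rm col}$ and the first $r$ rows $X_{\rm row}$, and let $X_{11}$ be their intersection. Almost every $X\in\mathcal M_r$ equals $(X_{\rm col}X_{11}^{-1})X_{\rm row}$. For $m=n$ and $r=n^a$, the factors cost $n^{\omega(1,a,a)+o(1)}$ operations and their product costs $n^{\omega_a+o(1)}$.

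The proofs use these facts from semialgebraic geometry [21]. First-order definitions preserve semialgebraicity, and semialgebraic choice functions exist. A semialgebraic set is a finite union of $C^3$ cells, each a graph over an open set of coordinates. A semialgebraic function is $C^3$ outside a closed null set. In a semialgebraic family of functions of one variable, the number of continuous monotone pieces is uniformly bounded.

**Proposition 3.1.** *Fix a semialgebraic family of maps on a unit cube, and fix $\eta>0$. There is a constant $K$ with the following property. For every member $f$ and every $u>0$, outside a set of volume at most $\eta$, the inequality $\|f(x)\|<u$ implies $\|f'(x)\|,\|f''(x)\|\le Ku$.*

*Proof.* It suffices to treat scalar functions. On each line parallel to an axis, $f$ has at most $K_0$ monotone pieces. Hence

$$\int_{\{|f|<u\}}|\partial_if|\le2K_0u.$$

Markov's inequality gives the claim for first derivatives. The functions $\partial_if$, set to zero where undefined, again form a semialgebraic family. Applying the same argument to them gives the claim for second derivatives. ∎

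The next lemma replaces a program, however degenerate its constraints, by smooth maps whose second derivatives have small tensor rank.

**Lemma 3.1.** *Suppose a program of size $T$ recovers a set of positive measure, in either form. Then there is a smooth parametrization $X(x)$ of an open piece of $\mathcal M_r$ on which $b(x)=\mathcal A(X(x))$ is $C^2$. There are also points $x_j\to x_*$ and $C^2$ maps $D_j$, defined near $b(x_j)$ in $\mathbb R^M$, such that:*

*(i) the bilinear map $D_j''(b(x_j))$ has tensor rank at most $9T$;*

*(ii) the value and first two derivatives of $D_j\circ b$ at $x_j$ converge to those at $x_*$ of a smooth map $\Phi$, and the matrix represented by $\Phi(x)$ is $X(x)+o(\|x-x_*\|^2)$.*

*Proof.* *Localization.* The recovered set is semialgebraic, so it has interior. Parametrize a piece of it smoothly and semialgebraically by a closed cube. Choose semialgebraically a minimizer $z^*(x)$ and a radius within which the recovery property holds.

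After shrinking the cube, $z^*$ and the radius are continuous, $b$ is $C^2$, and each $\ell_i(z^*(x),b(x))$ stays in one cell of $S_i$. Locally, that cell is the zero set of a nonnegative semialgebraic $C^3$ function $h_i$ on an open subset of $\mathbb R^3$. Let $g(z,b)$ be $\sum_ih_i(\ell_i(z,b))$ plus the sum of the squared residuals of the affine equations.

Shrink the cube again and rescale it to unit volume. We obtain a closed ball $\mathcal B$, with center $z_0$ and radius $\rho$, such that for every $x$ in the cube:

- $\|z^*(x)-z_0\|\le\rho/2$ and $g(z^*(x),b(x))=0$;
- every zero $z\in\mathcal B$ of $g(\cdot,b(x))$ satisfies $c(z)\ge c(z^*(x))$, with equality only if its output is correct.

*Perturbation.* For $\lambda,t>0$ and a vector $v$, let $z(x)$ be the lexicographically least minimizer over $\mathcal B$ of

$$f(z,b(x))=c(z,b(x))+\lambda\|z-z_0\|^2+t^{-1}g(z,b(x))+\langle v,z\rangle.$$

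As $(\lambda,t,v)$ varies, these maps form one semialgebraic family.

Fix $x$ and $\lambda$, and let $(t,v)\to0$. Comparison with $z^*$ shows that every limit point $\bar z$ of $z(x)$ is a zero of $g$ with

$$c(\bar z)+\lambda\|\bar z-z_0\|^2\le c(z^*)+\lambda\|z^*-z_0\|^2.$$

Therefore $\|\bar z-z_0\|\le\rho/2$ and $c(\bar z)\le c(z^*)+\lambda\rho^2$. By compactness, the matrices represented by all such zeros tend to $X(x)$ as $\lambda\to0$.

For each $j$ we can thus choose $\lambda$, and then $t$ and a ball of vectors $v$, with the following property. Outside a set of $x$ of volume at most $1/4$, the point $z(x)$ is interior to $\mathcal B$ and represents $X(x)$ with error less than $1/j$. By Sard's and Fubini's theorems, we can pick $v$ in that ball so that, for almost every $x$, all interior critical points of $f(\cdot,b(x))$ have an invertible Hessian. Call the resulting map $z_j$.

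Apply Proposition 3.1 twice with $\eta=1/4$: to the error with $u=1/j$, and to the uniformly bounded outputs $\Theta(z_j(x),b(x))$. This yields an interior point $x_j$ of the cube such that:

- $z_j$ is $C^2$ near $x_j$, and $z_j(x_j)$ is a nondegenerate interior critical point;
- the error and its first two derivatives at $x_j$ are $O(1/j)$;
- the output and its first two derivatives at $x_j$ are bounded uniformly in $j$.

*Differentiation.* By the implicit function theorem, $\nabla_zf(\zeta(b),b)=0$ defines a $C^2$ map $\zeta$ near $b(x_j)$, and $z_j=\zeta\circ b$ near $x_j$. Put $D_j(b)=\Theta(\zeta(b),b)$. A subsequence satisfies (ii), with $\Phi$ the limiting Taylor polynomial.

The gradient $\nabla_zf$ is an affine function of $(z,b)$ plus $T$ vector-valued functions, each depending only on one $\ell_i$. Differentiating twice in directions $y,y'$ gives

$$(\nabla_z^2f)\,\zeta''[y,y']=\sum_{i=1}^T\sum_{p,q=1}^3\dot\ell_{ip}(y)\,\dot\ell_{iq}(y')\,w_{ipq}.$$

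Here the linear forms $\dot\ell_{ip}$ are the derivatives of the coordinates of $\ell_i(\zeta(b),b)$, and the $w_{ipq}$ are fixed vectors. Since $\nabla_z^2f$ is invertible and $\Theta$ is affine, (i) follows. ∎

We also need to know that a product remains hard when only a fraction of its linear functionals is required.

**Proposition 3.2.** *Let $p\le m$ and $q\le n$, and let $\mathcal K\subseteq\mathbb R^{p\times q}$ be a subspace of dimension at least $\epsilon mn$. The trilinear form*

$$(B,C,N)\mapsto\operatorname{tr}(N^TBC),\qquad B\in\mathbb R^{p\times k},\ C\in\mathbb R^{k\times q},\ N\in\mathcal K,$$

*has border rank at least $\epsilon^2\mu(m,k,n)/4$.*

*Proof.* Complexify, and let $T_0$ be the border rank. The subspaces of the same dimension whose form has border rank at most $T_0$ make up a nonempty closed subvariety of a Grassmannian. It is invariant under $GL_p\times GL_q$.

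By Borel's theorem, a connected solvable linear algebraic group acting on a nonempty projective variety has a fixed point. We may therefore assume that $\mathcal K$ is invariant under pairs of triangular matrices. Invariance under diagonal matrices forces $\mathcal K$ to be spanned by matrix units. Triangular invariance then forces their positions to form a Young diagram.

Put $p'=\lceil\epsilon m/2\rceil$ and $q'=\lceil\epsilon n/2\rceil$. A diagram that misses position $(p',q')$ has at most $(p'-1)n+(q'-1)m<\epsilon mn$ cells. So the diagram contains a $p'\times q'$ rectangle, and

$$T_0\ge\mu(p',k,q')\ge\epsilon^2\mu(m,k,n)/4.\qquad∎$$

*Proof of Theorem 3.1.* Apply Lemma 3.1. Choose a subspace $\mathcal K_j$ of dimension $mn-M$ orthogonal to the range of $D_j'(b(x_j))$. For $N\in\mathcal K_j$, the chain rule at $x_j$ gives

$$\langle N,(D_j\circ b)'h\rangle=0,\qquad \langle N,(D_j\circ b)''[h,h']\rangle=\langle N,D_j''[b'h,b'h']\rangle.$$

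The second derivative of the measurements has dropped out.

Pass to a subsequence along which $\mathcal K_j\to\mathcal K$. By (ii), $\mathcal K$ is normal to $\mathcal M_r$ at $X_*=X(x_*)$. By (i) and (ii), the form

$$(h,h',N)\mapsto\langle N,X''(x_*)[h,h']\rangle,\qquad N\in\mathcal K, \tag{2}$$

has border rank at most $9T$.

This is the second fundamental form of $\mathcal M_r$, so it can be computed in any parametrization. After orthogonal changes of basis, $X_*=\operatorname{diag}(\Sigma,0)$ with $\Sigma$ invertible, and the normal space is the lower right block. All matrices

$$\begin{pmatrix}\Sigma&C\\B&B\Sigma^{-1}C\end{pmatrix}$$

lie in $\mathcal M_r$. Taking $h$ in the $B$ directions and $h'$ in the $C$ directions turns (2) into $\langle N,B\Sigma^{-1}C\rangle$. Absorb $\Sigma^{-1}$ into $C$. Since $\dim\mathcal K\ge\epsilon mn$, Proposition 3.2 gives $9T\ge\epsilon^2\mu(m,r,n)/4$. ∎

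*Proof of Theorem 3.2.* Near each of its points $X$, the manifold $\mathcal M_r$ contains open pieces of two linear spaces. One consists of the matrices with rows in the row space of $X$, and the other of those with columns in its column space. These spaces vary smoothly with $X$.

Because $\mathcal A$ is linear, the second derivative of $D_j\circ\mathcal A$ along either space at $X(x_j)$ has rank at most $9T$. Hence the second derivative of $\Phi=(U,V)$ along either space at $X_*$ has border rank at most $9T$.

Split $U$ and $V$ into their top $r$ rows $U_1,V_1$ and their remaining rows $U_2,V_2$. After fixed invertible changes of basis, we may assume that $U_1=V_1=I$ and $U_2=V_2=0$ at $X_*$. The two spaces then consist of the matrices

$$\begin{pmatrix}I+H&0\\B&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}I+H&C\\0&0\end{pmatrix}.$$

Let $\phi(H)$ and $\psi(H)$ be the derivatives of $U_1$ and $V_1^T$ in the direction $\operatorname{diag}(H,0)$. The upper left block of $UV^T$ gives $\phi(H)+\psi(H)=H$. So one of the linear maps $\phi,\psi$ has rank at least $r^2/2$.

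On the first space, $U_2V_1^T=B$ to second order, so the mixed second derivative of $U_2$ is $-B\psi(H)$. On the second space, $U_1V_2^T=C$ to second order, so the mixed second derivative of $V_2^T$ is $-\phi(H)C$.

Apply Proposition 3.2 with outer dimensions $r,r$ and $\epsilon=1/2$, taking for $\mathcal K$ the larger of the two ranges. The inner dimension is $m-r$ or $n-r$. In both cases,

$$9T\ge\mu(r,m-r,r)/16\ge\mu(m,r,r)/32.\qquad∎$$

## 4. NUMERICAL DECODERS

A numerical decoder rounds, randomizes and stops at finite accuracy. It must be charged for word operations: with unit-cost operations on unbounded numbers, a whole row can be packed into one number, and bounded-precision products become easy. We now treat the decoder as a black box.

Let $m=n$, $r=n^{a+o(1)}$ with $0<a\le1$, and $M\le n^2/2$. Fix a single noise level $\nu=n^{-c}$, with $c\ge4$ constant.

A *scheme* consists of a random linear operator $\mathcal A$ and a decoder. The matrix $A$ of $\mathcal A$ is rational and satisfies $\|A\|_F^2\le2n^2$, as every restricted isometry does. Any polynomial time is allowed for computing the parameters, sampling $A$ and preprocessing it. In particular, $\mathcal A$ need not be fast.

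Let $X=PQ^T$, with $P,Q$ independent $n\times r$ standard Gaussian matrices, as in the second experiment of [3]. For $C\ge1$, the scheme is *$C$-stable* if the following holds with probability at least $1-1/n$ over $\mathcal A$ and $X$. On every input $b$ with $O(\log n)$-bit entries and $\|b-\mathcal A(X)\|\le\nu$, the decoder outputs the entries of a matrix $\widehat X$ that satisfies $\|\widehat X-X\|_F\le C\nu$ with probability at least $1-1/n$.

**Theorem 4.1.** *Put $\kappa=\max\{1,M/(nr)\}$. Suppose that, for some $\delta>0$ and all large $n$, a $C$-stable scheme has decoding time $T\ge n^2$ with*

$$T\,C^4\kappa^2\le n^{\omega_a-\delta}. \tag{3}$$

*Then, for some $\delta'>0$, the product of an $N\times N^a$ and an $N^a\times N$ matrix of $O(\log N)$-bit integers can be computed exactly, with high probability, in time $O(N^{\omega_a-\delta'})$.*

Such an algorithm would be polynomially faster than every bilinear algorithm. If none exists, then $C,\kappa=n^{o(1)}$ forces the decoding exponent to be at least $\omega_a$. For $a<1$, Theorem 2.1 attains that exponent with an SRM, with $C=33$ and polylogarithmic $\kappa$.

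*Proof.* Put $\eta=\delta/4$ and $k=\lceil rn^{-\eta}\rceil$. By (3), $\delta\le\omega_a-2\le a$.

We first compute $UV^T$ for arbitrary $U,V\in\{0,1\}^{n\times r}$. We maintain a matrix $Z$ with $\|Z-UV^T\|_F\le e$, starting from $Z=0$ and $e=n^2$. Each stage halves $e$. Once $e<1/2$, rounding $Z$ gives the product.

*Flattening the error.* The matrix $E=Z-UV^T$ satisfies $\sigma_{k+1}(E)\le e/\sqrt k$, and it can be applied to thin matrices without being formed. Use Proposition 2.1 with $2e/\sqrt k\le\tau\le4e/\sqrt k$, and subtract $\Pi E$ from $Z$. This takes time $n^{\omega_{a-\eta}+o(1)}$. Except with probability $\exp(-k)$, the new error $F=Z-UV^T$ satisfies

$$\|F\|_F\le2e,\qquad\|F\|\le6e/\sqrt k. \tag{4}$$

*One call to the decoder.* Draw the following independently:

- an operator $\mathcal A$;
- standard Gaussian $n\times r$ matrices $P_0,Q_0$;
- $n\times n$ matrices $G_1,G_2$ with $\mathcal N(0,1/n)$ entries;
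- $n\times n$ matrices $H_1,H_2$ with $\mathcal N(0,1/n^2)$ entries.

Put $s=C\kappa n^\eta e\log^2n$. For a small $t>0$, consider

$$Y=P_0Q_0^T+t(G_1UQ_0^T+P_0V^TG_2^T)+t^2\big(G_1ZG_2^T+s(H_1+H_2)\big).$$

This is an affine function of $(U,V,Z)$. It can also be written $Y=X+t^2\Delta$, where

$$X=PQ^T,\quad P=P_0+tG_1U,\quad Q=Q_0+tG_2V,\quad \Delta=G_1FG_2^T+s(H_1+H_2).$$

Given $\mathcal A$, the vector $\mathcal A(\Delta)$ is a Gaussian polynomial of degree two, and

$$\mathbb E\|\mathcal A(\Delta)\|^2=\|A\|_F^2\,(\|F\|_F^2+2s^2)/n^2\le12s^2.$$

By hypercontractivity, $\|\mathcal A(\Delta)\|\le c_1s\log n$ with probability at least $1-1/n$. Choose $t$ to be a power of two with $\nu/8\le c_1t^2s\log n\le\nu/2$. Then $t\le n^{-2}$.

Round $\mathcal A(Y)$ down to a dyadic grid of mesh $h\in[\nu/(4n),\nu/(2n)]$, after adding an independent uniform offset from $[0,h)^M$. Run the decoder on the result. Let $\mathcal P$ be the orthogonal projection onto $\ker\mathcal A$, and put $\theta=\dim(\ker\mathcal A)/n^2\ge1/2$. From the output $\widehat X$, form

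$$\widehat F=\theta^{-1}t^{-2}\,G_1^T\,\mathcal P(Y-\widehat X)\,G_2. \tag{5}$$

We analyze an ideal version of this call. Each of the following three changes has total variation cost $O(1/n)$.

1. The decoder's input is computed from exact Gaussians. If the actual computation has error at most $hn^{-3}$ per coordinate, the random offset makes both versions round identically, except with probability at most $2Mn^{-3}$.
2. The pair $(P,Q)$ is standard Gaussian and independent of $(G_1,G_2)$. Shifting a standard Gaussian vector by $y$ changes its law by at most $\|y\|/2$, and here the expected norm of the shift is at most $\sqrt2\,tn$.
3. The output $\widehat X$ is replaced by $X$ whenever $\|\widehat X-X\|_F>C\nu$. By stability, this happens with probability $O(1/n)$.

In the ideal call, up to a negligible rounding error in (5),

$$\widehat F=\theta^{-1}G_1^T(\mathcal P\Delta-W)G_2,\qquad W=t^{-2}\mathcal P(\widehat X-X),\qquad\|W\|_F\le w:=8c_1Cs\log n.$$

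Condition on $\mathcal A$, $X$, the offset and the decoder's random bits. Then $W$ is a bounded function of $\mathcal A(\Delta)$ with values in $\ker\mathcal A$. Its norm may far exceed $\|F\|_F$. The next lemma shows that it still cannot bias $\widehat F$ by much.

**Lemma 4.1.** *Let $W$ be any measurable function of $\mathcal A(\Delta)$ with values in $\ker\mathcal A$ and $\|W\|_F\le w$. Then*

$$\big\|\mathbb E[G_1^TWG_2]\big\|_F\le\frac w{s^2}\Big(\|F\|\sqrt{M/n}+2\|F\|_F\Big)^2.$$

*Proof.* By mollification and dominated convergence, we may assume that $W$ is a smooth function of $\Delta$ with bounded derivatives. Write $\partial_{il}$ for the derivative with respect to $\Delta_{il}$. Gaussian integration by parts in $G_1$ gives

$$\mathbb E(G_1^TWG_2)_{pq}=\frac1n\sum_{i,j,l}\mathbb E\big[(FG_2^T)_{pl}\,\partial_{il}W_{ij}\,(G_2)_{jq}\big].$$

Integration by parts in $H_1$ replaces $\partial_{il}$ by multiplication by $(n^2/s)(H_1)_{il}$.

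Put $\Gamma_i=H_i-\mathcal PH_i$. The component $\mathcal PH_i$ is centered, is independent of $\Gamma_i$, and does not affect $W$. We may therefore replace the factor $H_i$ by $\Gamma_i$, which gives

$$\mathbb E[G_1^TWG_2]=\frac ns\,\mathbb E\big[FG_2^T\Gamma_1^TWG_2\big].$$

Now integrate by parts in the last factor $G_2$. When the derivative falls on $G_2^T$, it produces $s^{-1}F\,\mathbb E\langle\Gamma_1,W\rangle$. This is zero because $\Gamma_1\perp\ker\mathcal A$. When the derivative falls on $W$, we remove it as before, this time using $H_2$. The result is the identity

$$\mathbb E[G_1^TWG_2]=\frac{n^2}{s^2}\,\mathbb E\big[(FG_2^T\Gamma_1^T)\,W\,(\Gamma_2^TG_1F)\big]. \tag{6}$$

For a standard Gaussian matrix $G$ and fixed $B_1,B_2$, Proposition 10.1 of [19] states that

$$\mathbb E\|B_1GB_2\|\le\|B_1\|\|B_2\|_F+\|B_1\|_F\|B_2\|.$$

Also $\mathbb E\|\Gamma_i\|_F\le\sqrt M/n$, and Jensen's inequality gives $\mathbb E\|\Gamma_i\|\le\mathbb E\|H_i\|\le2/\sqrt n$. Each outer factor in (6) therefore has expected spectral norm at most $(\|F\|\sqrt{M/n}+2\|F\|_F)/n$. The two factors are independent, and the lemma follows. ∎

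*Averaging.* For any fixed $F'$, the vectorizations of $G_1FG_2^T$ and $G_1F'G_2^T$ have cross-covariance $\langle F,F'\rangle I/n^2$. Hence $\mathbb E[G_1^T(\mathcal P\Delta)G_2]=\theta F$. By (4), Lemma 4.1 and $M/(nk)\le\kappa n^\eta$,

$$\|\mathbb E\widehat F-F\|_F\le200\,\kappa n^\eta e^2w/s^2=O(e/\log n).$$

The norms $\|G_i\|$ have bounded moments, so $\mathbb E\|\widehat F\|_F^2=O(w^2)$.

Subtract from $Z$ the average of

$$J=\lceil C^4\kappa^2n^{2\eta}\log^8n\rceil$$

independent copies of $\widehat F$. By Chebyshev's inequality, the new error is at most $e/2$, except with probability $O(\log^{-2}n)$. This leaves room for rounding to $O(\log n)$ bits. We also clip all stored numbers to a polynomial range, which affects only failed runs.

There are $O(\log n)$ stages, and (3) gives $J\le n^{1-\delta/2+o(1)}$. The total failure probability, including the cost of idealizing every call, is therefore $o(1)$.

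*Amortizing the linear maps.* Besides running the decoder, a call evaluates two affine maps: $(U,V,Z)\mapsto\mathcal A(Y)$ and $(U,V,Z,\widehat X)\mapsto\widehat F$. They have dimension at most $d=5n^2$ and polynomially bounded coefficients. The coefficients can be computed to the required accuracy in polynomial time, and they do not depend on $U$ or $V$. Many instances can therefore share them.

Choose a constant integer $K$ with $\omega(1,1,K)\le K+1+\eta/2$. Applying one map to $d^K$ instances is then a rectangular matrix product costing $n^{2+\eta+o(1)}$ per instance.

By convexity and $\omega_0=2$, we have $\omega_{a-\eta}\le\omega_a-\eta\delta$. Apart from the shared setup, the time per instance is thus

$$\big(J(T+n^{2+\eta})+n^{\omega_{a-\eta}}\big)n^{o(1)}\le n^{\omega_a-\delta^2/4+o(1)}. \tag{7}$$

The exponent of the setup time does not depend on $K$. Enlarge $K$ so that the setup time is $O(n^K)$.

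*The large product.* Given $N$, put $n=\lceil N^{1/(K+1)}\rceil$ and $L=n^K$. Cut the two matrices into $n\times r$ and $r\times n$ blocks, padding with zeros. The block product has shape $L\times L^{a+o(1)}\times L$.

Put $\gamma=\delta^2/(8K)$. A recursive rational bilinear algorithm reduces the block product to $O(L^{\omega_a+\gamma})$ products of blocks with $O(\log N)$-bit integer entries. Its overhead is $L^{\omega_a+\gamma}n^{2+o(1)}$. Splitting signs and bits turns each block product into polylogarithmically many $0/1$ instances.

Process these instances in batches of $d^K=O(L^2)$. Repeat the computation $O(\log N)$ times independently and take entrywise majorities. By a union bound, all instances are then correct with high probability. By (7), the total time is

$$L^{\omega_a+\gamma}\,n^{\omega_a-\delta^2/4+o(1)}=N^{\omega_a}\,n^{-\delta^2/8+o(1)}.$$

The theorem follows with $\delta'=\delta^2/(9(K+1))$. ∎

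## 5. CONCLUSIONS

The curvature of the manifold of rank-$r$ matrices is a matrix product, and measurements that compress by a constant factor leave a constant fraction of that product to the decoder. In exact arithmetic this fixes the exponent of recovery for direct algorithms, stationary iterations and regularizers alike. In finite precision it fixes the exponent of stable, high-accuracy recovery of all entries from nearly the minimum number of measurements, provided bilinear algorithms give the optimal exponent for integer products. Structurally random matrices attain that exponent.

The results do not cover decoders of only constant relative accuracy, or the cost of one step of a stochastic or time-varying iteration. The finite-precision bound also weakens when $M$ is polynomially larger than $nr$, and we have no finite-precision counterpart of Theorem 3.2.

## 6. REFERENCES

[1] M. Fazel, H. Hindi, and S. Boyd, "A rank minimization heuristic with application to minimum order system approximation," *Proc. American Control Conference*, 2001.

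[2] B. Recht, M. Fazel, and P. A. Parrilo, "Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization," *SIAM Review*, vol. 52, 2010.

[3] T. T. Do, Y. Chen, N. Nguyen, L. Gan, and T. D. Tran, "A fast and efficient heuristic nuclear-norm algorithm for affine rank minimization," *Proc. ICASSP*, 2009.

[4] S. Oymak, B. Recht, and M. Soltanolkotabi, "Isometric sketching of any set via the restricted isometry property," *Information and Inference*, vol. 7, 2018.

[5] P. Jain, R. Meka, and I. Dhillon, "Guaranteed rank minimization via singular value projection," *Proc. NIPS*, 2010.

[6] C. Hegde, P. Indyk, and L. Schmidt, "Fast recovery from a union of subspaces," *Proc. NIPS*, 2016.

[7] M. A. Forbes and A. Shpilka, "On identity testing of tensors, low-rank recovery and compressed sensing," *Proc. STOC*, 2012.

[8] J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher, "Practical sketching algorithms for low-rank matrix approximation," *SIAM J. Matrix Anal. Appl.*, vol. 38, 2017.

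[9] P. Bürgisser, M. Karpinski, and T. Lickteig, "Some computational problems of linear algebra as hard as matrix multiplication," *Computational Complexity*, vol. 1, 1991.

[10] R. Andrews, "On matrix multiplication and polynomial identity testing," *Proc. FOCS*, 2022.

[11] C. Musco, P. Netrapalli, A. Sidford, S. Ubaru, and D. P. Woodruff, "Spectrum approximation beyond fast matrix multiplication: Algorithms and hardness," *Proc. ITCS*, 2018.

[12] V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou, "New bounds for matrix multiplication: From alpha to omega," *Proc. SODA*, 2024.

[13] OpenAI, "Complex matrix multiplication below 2.258 and rectangular bounds," preprint, github.com/openai/math, 2026.

[14] V. Strassen, "Vermeidung von Divisionen," *J. Reine Angew. Math.*, vol. 264, 1973.

[15] P. Bürgisser, "The complexity of factors of multivariate polynomials," *Found. Comput. Math.*, vol. 4, 2004.

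[16] J. M. Landsberg and M. Michałek, "On the geometry of border rank decompositions for matrix multiplication and other tensors with symmetry," *SIAM J. Appl. Algebra Geom.*, vol. 1, 2017.

[17] P. Bürgisser, M. Clausen, and M. A. Shokrollahi, *Algebraic Complexity Theory*, Springer, 1997.

[18] G. Lotti and F. Romani, "On the asymptotic complexity of rectangular matrix multiplication," *Theoret. Comput. Sci.*, vol. 23, 1983.

[19] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Review*, vol. 53, 2011.

[20] M. B. Cohen, J. Nelson, and D. P. Woodruff, "Optimal approximate matrix product in terms of stable rank," *Proc. ICALP*, 2016.

[21] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.
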